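# Input Perturbation with Arbitrary Noise: What Lies between Central and Local Differential Privacy?

Claude

*Autonomous unpublished manuscript*

## Abstract

An average over $n$ records can be estimated with error $1/(\epsilon n)$ in the central model of differential privacy, and with error $1/(\epsilon\sqrt n)$ in the local model. Input perturbation, which adds noise to the raw records, has been proposed as a middle way. Indeed, if the noise is correlated across records, the perturbed data can be private while their mean has central accuracy. We ask what else can be learned in this way.

For every continuous function on the unit ball of $\mathbb R^d$, we determine the best error for its average, over all joint noise distributions and all estimators, up to a factor $O(d)$. The answer is governed by the Fourier $\ell_1$-norm modulo affine functions. Only affine functions beat the local rate, and some convex Lipschitz functions fall far short of it. For regularized logistic regression and other strictly convex margin losses, every private noise distribution forces excess empirical risk $\Omega(\min\{1,d/(n\epsilon^2)\})$. This is tight for smooth losses in fixed dimension, and up to logarithms for least squares in every dimension.

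**Keywords:** differential privacy, input perturbation, correlated noise, empirical risk minimization

## 1 INTRODUCTION

Machine learning relies on personal data, and both the stored data and the trained model can leak it. Central differential privacy (DP) protects the model but trusts the data center. Local differential privacy (LDP) removes this trust at a price. For strongly convex empirical risk minimization (ERM), the excess risk grows from about $d/(n^2\epsilon^2)$ to about $d/(n\epsilon^2)$ [2, 5].

Kang et al. [12] proposed input perturbation as a bridge between the two models. The data center receives $x_i+z$ in place of each record $x_i$. They state a central-type risk bound and leave the privacy of the perturbed data to future work.

Their formulas use one symbol $z$ for all records. The comparison with LDP suggests independent draws, while their privacy proof factors $z$ out of a sum over records, as if it were shared. These readings are two members of a large family, since $(z_1,\dots,z_n)$ could have any joint distribution. The choice matters: suitably correlated noise keeps the perturbed data private and almost cancels in the mean [15, 19]. This leads to our question.

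> *If the perturbed data must be differentially private, but the joint distribution of the noise is arbitrary, how accurately can one learn from them?*

Lower bounds for LDP do not apply, because they need the users' randomness to be independent.

### Contributions

**The Optimal Error of Every Average.** We characterize the best error for $\frac1n\sum_i f(x_i)$, for each continuous $f$. The bounds are non-asymptotic and differ by a factor $O(d)$. For functions of one linear form, such as the loss of a fixed linear classifier, they differ by an absolute constant.

**The Place of Input Perturbation.** Up to an absolute constant, no noise distribution estimates an average better than LDP combined with one private linear sum. Input perturbation can also be much worse than LDP. It is therefore incomparable with the local model.

**Excess Risk of Linear Classifiers.** The local rate $d/(n\epsilon^2)$ is a lower bound for every noise distribution and every learner. Reaching the central rate requires the privacy parameter of the data to be at least $(\frac12-o(1))\log n$.

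**Table 1.** Results for strongly convex ERM and for averages. Constants depending on the loss are omitted.

| Work | Protected object | Noise | Result |
|---|---|---|---|
| [2] | model | on gradients | risk $\tilde\Theta(d/(n^2\epsilon^2))$ |
| [12] | model | Gaussian, on inputs | stated risk $\tilde O(d/(n^2\epsilon^2))$ |
| [6] | perturbed data | independent Gaussian | rate $O(1/n)$ for a class of very smooth losses |
| [15, 19] | perturbed data | correlated | central accuracy for the mean |
| Theorem 3 | perturbed data | **arbitrary** | optimal error of every continuous average, within $O(d)$ |
| Theorems 4, 5 | perturbed data | **arbitrary** | risk $\Omega(d/(n\epsilon^2))$, nearly attained for least squares |

Section 2 reviews earlier work and Section 3 defines the model. Section 4 presents our noise distribution, Section 5 states the theorems, and Section 6 concludes. All proofs are in the Appendix.

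## 2 RELATED WORK

Fukuchi et al. [10] analyzed input perturbation for quadratic losses. Their model has a central guarantee, while the privacy parameter of their data grows polynomially in $n$. Dufraiche et al. [6] learn from private Gaussian-perturbed records by inverting the smoothing, an approach related to deconvolution [8]. These works fix the form of the noise, whereas we optimize over it. We use no theorem of [12].

Correlated noise for private sums was developed in [11, 18]. Vithana et al. [19] allow any joint distribution of additive noise and study linear estimators of the mean. Pathegama et al. [15] reach the optimal central cost for sums under pure DP. Our model is essentially theirs, with nonlinear targets and arbitrary estimators. One could apply their protocols to the values $f(x_i)$, but the data center would then no longer hold perturbed records.

The closest lower bounds come from reconstruction [4]. Mir et al. [14] attack a private sketch by continuing to update it. McGregor et al. [13] prove an error bound of roughly $\sqrt n$ for two-party inner products. For quadratic averages at constant $\epsilon$, such arguments give a bound of roughly $n^{-1/2}$ in our model, and Lemma 3 is a mean-square form of this idea. The characterization for each $f$ and the ERM rate need different arguments.

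Edmonds et al. [7] characterize non-interactive LDP for linear queries by factorization norms. A Fourier $\ell_1$-norm appears in centrally private convolution [9]. Our algorithm samples frequencies as in [1, 16]. Reducing the estimation of a linear functional to a two-point test is classical; see [17] for the local model.

## 3 PRELIMINARIES

### 3.1 Notations and Basic Definitions

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. A dataset is $D=(x_1,\dots,x_n)\in\mathbb B^n$, and adjacent datasets differ in one record. We write $\hat\mu(\xi)=\int e^{i\langle\xi,x\rangle}\mu(dx)$, and TV denotes total variation distance. The positive constants $c,C$ may change from line to line and are absolute unless stated otherwise. The constant $c_0$ is absolute and sufficiently small.

Two distributions $P,Q$ are *$(\epsilon,\delta)$-close* if $P(H)\le e^\epsilon Q(H)+\delta$ and $Q(H)\le e^\epsilon P(H)+\delta$ for all events $H$.

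**Definition 1.** An *input perturbation scheme* is a random vector $(W,Z_1,\dots,Z_n)$, with $Z_i\in\mathbb R^d$, whose distribution does not depend on the data. Its *release* is
$$(W,\tilde x_1,\dots,\tilde x_n),\qquad \tilde x_i=x_i+Z_i .$$
The scheme is *$(\epsilon,\delta)$-private* if its releases on adjacent datasets are $(\epsilon,\delta)$-close.

The vector $W$ is public information about the noise. Allowing it only strengthens our lower bounds. Privacy is equivalent to the following: shifting one $Z_i$ by a vector of norm at most 2 changes the law of $(W,Z)$ to an $(\epsilon,\delta)$-close law.

### 3.2 Learning Tasks

**Averages.** For continuous $f:\mathbb B\to\mathbb R$, define
$$\mathcal R(f)=\inf\ \sup_{D}\Big(\mathbb E\Big[\Big(T-\frac1n\sum_i f(x_i)\Big)^2\Big]\Big)^{1/2}.$$
The infimum is over all $(\epsilon,\delta)$-private schemes and all estimators $T$ computed from the release. Both may depend on $f$.

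Let $\operatorname{osc}(f)=\max f-\min f$, and let $\operatorname{dist}(f)$ be the uniform distance on $\mathbb B$ from $f$ to the affine functions. A *cosine sum* is an expression
$$g(x)=\sum_k c_k\cos(\langle\xi_k,x\rangle+\phi_k),\qquad c_k\ge0,\qquad \|g\|_F:=\sum_k c_k<\infty .$$

**Definition 2.** For $\eta>0$,
$$K(f,\eta)=\inf\big\{\|f-a-g\|_\infty+\eta\|g\|_F:\ a\text{ affine},\ g\text{ a cosine sum}\big\}.$$

**ERM.** A margin loss $\ell(y\langle\theta,x\rangle)$ depends on a labeled record only through $yx$, which we treat as the record. For $\Delta>0$ and convex $\ell$, let
$$L(\theta)=\frac1n\sum_i\ell(\langle\theta,x_i\rangle)+\frac\Delta2\|\theta\|^2 .$$
Its minimizer $\theta^*$ lies in $\Theta=\{\theta:\|\theta\|\le|\ell'(0)|/\Delta\}$. Define
$$\mathcal E=\inf\ \sup_D\ \mathbb E\big[L(\hat\theta)-L(\theta^*)\big],$$
where the infimum is over all $(\epsilon,\delta)$-private schemes and all learners $\hat\theta$ that see the release. Our lower bounds hold even if all labels are public and equal to $+1$.

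## 4 INPUT PERTURBATION WITH MODULATED NOISE

Let $\epsilon\le1$ and $\beta=\tanh(\epsilon/8)$. For a frequency $\xi\in\mathbb R^d$, define
$$p_\xi(z)\ \propto\ e^{-\epsilon\|z\|/8}\big(1+\beta\cos\langle\xi,z\rangle\big),\qquad m(\xi)=\mathbb E_{Z\sim p_\xi}\cos\langle\xi,Z\rangle .$$
The ripple in this density lets the frequency $\xi$ pass through the noise with amplitude at least of order $\epsilon$, however large $\xi$ is. The affine part of $f$ is handled by a noisy checksum, which is the only source of correlation.

**Algorithm 1.** *Parameters:* an affine function $a(x)=a_0+\langle a_1,x\rangle$ and a cosine sum $g$.

1. Independently for each $i$, draw $k_i$ with $\Pr[k_i=k]=c_k/\|g\|_F$, and then draw $Z_i\sim p_{\xi_{k_i}}$. If $g=0$, use the frequency $0$.
2. Let $S=\sum_i\langle a_1,Z_i\rangle+\mathrm{Lap}(4\|a_1\|/\epsilon)$.
3. Release $W=(k_1,\dots,k_n,S)$ and all $\tilde x_i=x_i+Z_i$.
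4. The data center computes
$$T=\frac1n\sum_i a(\tilde x_i)-\frac Sn+\frac{\|g\|_F}{n}\sum_i\frac{\cos(\langle\xi_{k_i},\tilde x_i\rangle+\phi_{k_i})}{m(\xi_{k_i})}.$$

**Remark 1.** Here $W$ can be absorbed into the noise at an arbitrarily small cost. Round $S$, number the possible values of $W$, and add a very large multiple of that number to one coordinate of $Z_1$. The data center reads it back with probability close to 1 and clips $T$ to the range of $f$.

## 5 THEORETICAL ANALYSIS

We first analyze Algorithm 1 and show that no scheme does much better. We then turn to ERM, and finally to weak privacy.

### 5.1 Differential Privacy and Accuracy

**Theorem 1.** *For $\epsilon\le1$, Algorithm 1 is $(\epsilon,0)$-private. On every dataset, its root mean squared error for the average of $f$ is at most*
$$\|f-a-g\|_\infty+\frac{17\|g\|_F}{\epsilon\sqrt n}+\frac{6\|a_1\|}{\epsilon n}.$$

### 5.2 The Optimal Error of Every Average

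Let $\gamma$ be the probability density
$$\gamma(v)=\prod_{j=1}^d\sqrt d\,\cos^2\!\big(\pi\sqrt d\,v_j/2\big)\quad\text{on }[-d^{-1/2},d^{-1/2}]^d\subseteq\mathbb B .$$
The next theorem is our main tool.

**Theorem 2.** *Let $P,Q\ge\gamma/2$ be distributions on $\mathbb B$ with equal means and $\sup_\xi|\hat P(\xi)-\hat Q(\xi)|\le\eta$. For any $(\epsilon,\delta)$-private scheme with $\epsilon\le2$, the releases on $D\sim P^n$ and $D\sim Q^n$ satisfy*
$$\mathrm{TV}\le C\big(d\,\eta\,\epsilon\sqrt n+d^2n\delta\big).$$

The idea is that equal means make $P-Q$ act as a second difference. We put one difference on the noise density, where privacy bounds it by $\epsilon$. We put the other on the test, where independence of the records bounds its total effect by $\sqrt n$. No independence of the noise is needed.

**Theorem 3.** *Let $n^{-1/2}\le\epsilon\le1$ and $0\le\delta\le c_0/(d^2n)$. For continuous $f$, put*
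$$\Psi(f)=K\Big(f,\frac1{\epsilon\sqrt n}\Big)+\frac{\operatorname{osc}(f)}{\epsilon n}.$$
*Then*
$$\frac cd\,\Psi(f)\le\mathcal R(f)\le C\,\Psi(f).\tag{1}$$
*If $f$ depends on only $k$ linear forms, $c/d$ can be replaced by $c/k$. Moreover, in every dimension,*
$$\mathcal R(f)\ge c\Big(\frac{\operatorname{dist}(f)}{\epsilon\sqrt n}+\frac{\operatorname{osc}(f)}{\epsilon n}\Big).\tag{2}$$

To interpret (2), let $a$ be the best affine approximation of $f$. Suppose each user reports $(f-a)(x_i)$ with Laplace noise, and a curator reports $\sum_i a(x_i)$ with Laplace noise. The error is at most a constant times the right side of (2), so input perturbation never improves on this combination. In particular, for fixed $\epsilon$, **$\mathcal R(f)=o(n^{-1/2})$ if and only if $f$ is affine.**

LDP estimates every bounded average with error $O(1/(\epsilon\sqrt n))$. Input perturbation does not.

**Corollary 1.** *Under the conditions of Theorem 3, let $d\ge4$ and $f(x)=\max\{\|x\|-\frac12,0\}$. Then $\mathcal R(f)\ge c_d\,(n\epsilon^2)^{-1/(d-1)}$, where $c_d>0$ depends only on $d$.*

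Thus a single convex 1-Lipschitz function suffers a curse of dimensionality, even when the noise is designed for it.

### 5.3 Excess Empirical Risk Bound

For a linear loss, $\theta^*$ is a multiple of the mean, so correlated noise gives the central rate [19]. Curvature removes this gain.

**Theorem 4.** *Let $\ell\in C^2$ be strictly convex with $\ell'(0)\ne0$. There are $c,n_0>0$, depending only on $\ell$ and $\Delta$, such that for $d\ge2$, $n\ge n_0$, $\epsilon\le1$ and $\delta\le c_0/n$,*
$$\mathcal E\ge c\min\Big\{1,\frac d{n\epsilon^2}\Big\}.$$

This covers the logistic, exponential and squared losses. The following upper bounds use independent modulated noise.

**Theorem 5.** *Let $\epsilon\le1$ and $\delta\ge0$.*

*(a) If $\ell\in C^\infty$ is convex, then $\mathcal E\le C_{\ell,\Delta,d}/(n\epsilon^2)$.*

*(b) If $\ell(u)=(1-u)^2/2$ and $n\epsilon^2\ge2d$, then $\mathcal E\le C_\Delta\,\dfrac d{n\epsilon^2}\log^2\dfrac{n\epsilon^2}d$.*

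### 5.4 Weak Privacy of the Data

The methods in [10, 12] accept weak protection of the data in return for accuracy. Some such sacrifice is unavoidable.

**Theorem 6.** *Let $\epsilon>0$ be arbitrary and $\delta\le1/2$.*

*(a) Every continuous $f$ satisfies $\mathcal R(f)\ge c\,e^{-\epsilon/2}\operatorname{dist}(f)/\sqrt n$.*

*(b) For $\ell$ as in Theorem 4, $d\ge2$ and $n\ge Ce^\epsilon$, we have $\mathcal E\ge c\,e^{-2\epsilon}/n$. Here $c,C$ depend only on $\ell$ and $\Delta$.*

Hence an excess risk of $\operatorname{polylog}(n)/n^2$, as stated in [12], forces $\epsilon\ge(\frac12-o(1))\log n$ for the perturbed data, under any noise distribution.

## 6 CONCLUSIONS

We studied input perturbation with private data and an arbitrary joint noise distribution. For averages, independent modulated noise and one checksum are optimal within a factor $O(d)$. Correlation gives central accuracy for the affine part of a statistic, and the rest is limited by its Fourier $\ell_1$-norm. For strictly convex margin losses, the local rate cannot be beaten.

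Two gaps remain. We do not know whether the factor $d$ in (1) is needed. For the logistic loss, our upper bound matches Theorem 4 in $n$ and $\epsilon$ but not in $d$.

## REFERENCES

[1] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.

[2] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*, 2014.

[3] Y. Brudnyi, N. Kalton. Polynomial approximation on convex subsets of $\mathbb R^n$. *Constr. Approx.*, 2000.

[4] I. Dinur, K. Nissim. Revealing information while preserving privacy. *PODS*, 2003.

[5] J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.

[6] J. Dufraiche, P. Mangold, M. Perrot, M. Tommasi. Learning with locally private examples by inverse Weierstrass private stochastic gradient descent. arXiv:2602.16436, 2026.

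[7] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

[8] J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 1991.

[9] N. Fawaz, S. Muthukrishnan, A. Nikolov. Nearly optimal private convolution. arXiv:1301.6447, 2013.

[10] K. Fukuchi, Q. K. Tran, J. Sakuma. Differentially private empirical risk minimization with input perturbation. *Discovery Science*, 2017.

[11] H. Imtiaz, J. Mohammadi, A. Sarwate. Distributed differentially private computation of functions with correlated noise. Preprint, 2019.

[12] Y. Kang, Y. Liu, B. Niu, X. Tong, L. Zhang, W. Wang. Input perturbation: A new paradigm between central and local differential privacy. arXiv:2002.08570, 2020.

[13] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. *FOCS*, 2010.

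[14] D. Mir, S. Muthukrishnan, A. Nikolov, R. Wright. Pan-private algorithms via statistics on sketches. *PODS*, 2011.

[15] M. Pathegama, S. Avasarala, V. Cadambe, J. Ziani. Local differential privacy with correlated noise achieves central-DP optimal cost. arXiv:2605.30476, 2026.

[16] A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.

[17] A. Rohde, L. Steinberger. Geometrizing rates of convergence under local differential privacy constraints. *Ann. Statist.*, 2020.

[18] C. Sabater, A. Bellet, J. Ramon. An accurate, scalable and verifiable protocol for federated differentially private averaging. *Machine Learning*, 2022.

[19] S. Vithana, V. Cadambe, F. Calmon, H. Jeong. Correlated privacy mechanisms for differentially private distributed mean estimation. arXiv:2407.03289, 2024.

## A DETAILS OF PROOF

We use two conventions.

*Smoothing.* When bounding a TV distance, we may add a small independent Gaussian vector to $Z$. This preserves privacy, and TV is lower semicontinuous as the added variance tends to zero. So we may assume that, given $W$, the noise has a positive smooth density $p$ with integrable derivatives. We suppress $W$ in the notation: integrals over $z$ also average over $W$.

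*Restriction.* If the records are restricted to an affine subspace, we may move the noise components orthogonal to it into $W$. This gives a private scheme in lower dimension whose release carries the same information.

### A.1 Theorem 1

A shift of norm at most 2 changes $p_\xi$ by a factor of at most $e^{\epsilon/4}\frac{1+\beta}{1-\beta}=e^{\epsilon/2}$. So $(k_i,\tilde x_i)_{i\le n}$ is $\epsilon/2$-DP. Given these values, releasing $S$ is equivalent to releasing
$$\sum_i\langle a_1,\tilde x_i\rangle-S=\sum_i\langle a_1,x_i\rangle-\mathrm{Lap}(4\|a_1\|/\epsilon).\tag{3}$$
This is an independent $\epsilon/2$-DP Laplace mechanism, and composition proves privacy.

The density proportional to $e^{-\epsilon\|z\|/8}$ has characteristic function $\lambda(\xi)=(1+64\|\xi\|^2/\epsilon^2)^{-(d+1)/2}>0$. Therefore
$$m(\xi)=\frac{\lambda(\xi)+\frac\beta2(1+\lambda(2\xi))}{1+\beta\lambda(\xi)}\ge\frac\beta2\ge\frac\epsilon{17}.$$
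Since $p_\xi$ is even,
$$\mathbb E_{Z\sim p_\xi}\,e^{i\langle\xi,x+Z\rangle}=m(\xi)\,e^{i\langle\xi,x\rangle}.\tag{4}$$
So the last term of $T$ is an average of independent unbiased estimates of the values $g(x_i)$, each bounded by $17\|g\|_F/\epsilon$. By (3), the affine part has root mean squared error $4\sqrt2\|a_1\|/(\epsilon n)$. The triangle inequality finishes the proof. ∎

### A.2 Theorem 2

Let $V\sim\gamma$ and $\sigma=\nabla\gamma/\gamma$. Direct calculation gives $\mathbb E\sigma(V)=0$ and $\mathbb E\,\sigma(V)\sigma(V)^\top=\pi^2dI$. By Bessel's inequality, every real function $u$ satisfies
$$\|\mathbb E[u(V)\sigma(V)]\|^2\le\pi^2d\;\mathbb E\,u(V)^2.\tag{5}$$

**Lemma 1.** *Let $\epsilon\le2$, and let each density $q_v$ be $(\epsilon,\delta)$-close to a density $q$. Then*
$$q_v-q=b_vq+r_v,\qquad |b_v|\le C\epsilon,\quad \textstyle\int|r_v|\le2\delta .$$
*Moreover, $\mathbb E[q_V\sigma(V)]=bq+r$, where $\|b\|\le C\sqrt d\,\epsilon$ pointwise and each coordinate of $r$ has $L^1$-norm at most $C\sqrt d\,\delta$.*

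*Proof.* Let $1+b_v$ be the ratio $q_v/q$ clipped to $[e^{-\epsilon},e^\epsilon]$. Clipping at either end changes the mass by at most $\delta$. Now take $b=\mathbb E[b_V\sigma(V)]$ and $r=\mathbb E[r_V\sigma(V)]$. The bounds follow from (5) and $\mathbb E|\sigma_j(V)|\le\pi\sqrt d$. ∎

In the next lemma and in Step 2, shifts, convolutions and derivatives act on one fixed block $z_i$ of $z$.

**Lemma 2.** *Let $p$ be the noise density of an $(\epsilon,\delta)$-private scheme with $\epsilon\le2$. Let $N$ be a real scalar or matrix-valued measure on $\mathbb B$, with total variation at most 1 and $\sup_\xi\|\hat N(\xi)\|\le\eta$, both in operator norm. For bounded functions $F,b$ of matching dimension,*
$$\Big|\int\langle F,N*(bp)\rangle\Big|\le C\|b\|_\infty\big(\eta\|F\|_{L^2(p)}+\delta\|F\|_\infty\big).$$

*Proof.* The integral equals $\iint\langle F(z+x),N(dx)\,b(z)\rangle\,p(z)\,dz$. Let $\Omega_j=\{3j\le\log p<3j+3\}$ for $j\in\mathbb Z$. Split the integral according to $z+x\in\Omega_j$ and $z\in\Omega_k$.

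For $|j-k|\le1$, Plancherel's theorem bounds the piece by
$$\eta\,\|F1_{\Omega_j}\|_2\,\|bp1_{\Omega_k}\|_2\le e^3\eta\,\|F1_{\Omega_j}\|_{L^2(p)}\|b1_{\Omega_k}\|_{L^2(p)}.$$
By Cauchy–Schwarz, these pieces sum to at most $3e^3\eta\|F\|_{L^2(p)}\|b\|_\infty$.

On the other pieces, $|\log p(z+x)-\log p(z)|>3$. Fix $x$ and let $H=\{z:p(z)>e^3p(z+x)\}$. Privacy gives $\int_Hp\le e^{-1}\int_Hp+\delta$, so $\int_Hp\le2\delta$. In the same way, the set $\{p(z+x)>e^3p(z)\}$ has mass at most $2\delta$ under $p(\cdot+x)$, and hence under $p$. These pieces contribute at most $4\delta\|F\|_\infty\|b\|_\infty$. ∎

**Step 1: a path from $Q$ to $P$.** Let $\mu=P-Q$. It has total variation norm at most 1 and annihilates affine functions. Fix a test $h$ with values in $[0,1]$. For $\lambda\in[0,1]$, let $X_1,\dots,X_n$ be independent with law $Q+\lambda\mu$. Let $\varphi_i(z)$ be the expectation of $h$ after $X_j$ is added to block $j$ of $z$ for every $j\ne i$. Then
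$$\frac d{d\lambda}\mathbb E\,h(X+Z)=\sum_i\Lambda_i,\qquad\Lambda_i=\int\varphi_i\,(\mu*p),$$
where the convolution acts on block $i$.

Put $\nu_i^2=\int\operatorname{Var}_V\big(\varphi_i(z+V)\big)\,p(z)\,dz$, with $V$ added to block $i$. For fixed $z$, the variables $\varphi_i(z+X_i)=\mathbb E[h(X+z)\mid X_i]$ are, after centering, projections of $h(X+z)$ onto mutually orthogonal subspaces. So their variances sum to at most $1/4$. Since $Q+\lambda\mu\ge\gamma/2$, a variance under $\gamma$ is at most twice the variance under $Q+\lambda\mu$. Hence
$$\sum_i\nu_i^2\le\frac12,\qquad\text{and so}\qquad\sum_i\nu_i\le\sqrt n .$$
It therefore suffices to prove
$$|\Lambda_i|\le C(d\eta\epsilon\,\nu_i+d^2\delta).\tag{6}$$

**Step 2: one record.** Drop the index $i$ and define
$$\bar\varphi=\gamma*\varphi,\qquad\bar p=\gamma*p,\qquad F_v(z)=\varphi(z+v)-\bar\varphi(z),\qquad p_v(z)=p(z+v).$$
Since $\gamma$ is even, $\mathbb EF_V=0$ and $\mathbb E\|F_V\|^2_{L^2(p)}=\nu^2$. Translation invariance of Lebesgue measure gives
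$$\Lambda=\mathbb E\int F_V\,\big(\mu*(p_V-p)\big)+\int\bar\varphi\,(\mu*\bar p).\tag{7}$$
By Lemma 1, $p_v-p=b_vp+r_v$. Since $|F_v|\le1$, Lemma 2 with $N=\mu$ bounds the first term of (7) by $C(\eta\epsilon\nu+\delta)$.

For the second term, define a matrix-valued measure $N$ on $\mathbb B$ by
$$\int u\,dN=\int_0^1(1-t)\int u(tx)\,xx^\top\mu(dx)\,dt .$$
Its total variation is at most $1/2$, and $\hat N(\xi)=-\int_0^1(1-t)\,\nabla^2\hat\mu(t\xi)\,dt$.

Bernstein's inequality states that an entire function of exponential type at most 1, bounded by $\eta$ on $\mathbb R$, has derivative bounded by $\eta$ on $\mathbb R$. Apply it twice to $t\mapsto\hat\mu(\xi+te)$, for real unit vectors $e$. This shows that the real and imaginary parts of $\nabla^2\hat\mu$ have operator norm at most $\eta$. Thus $\|\hat N(\xi)\|\le\eta$.

Because $\mu$ annihilates affine functions, Taylor's formula gives $\mu*\bar p=\operatorname{div}(N*\nabla\bar p)$. Integrating by parts,
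$$\int\bar\varphi\,(\mu*\bar p)=-\int\langle\nabla\bar\varphi,\,N*\nabla\bar p\rangle .$$
Here $\nabla\bar\varphi=-\mathbb E[F_V\sigma(V)]$, so (5) gives
$$\|\nabla\bar\varphi\|_{L^2(p)}\le\pi\sqrt d\,\nu,\qquad\|\nabla\bar\varphi\|_\infty\le\pi\sqrt d .$$
By Lemma 1, $-\nabla\bar p=\mathbb E[p_V\sigma(V)]=bp+r$, with $\|b\|_\infty\le C\sqrt d\,\epsilon$ and $\int\|r\|\le Cd^{3/2}\delta$. Lemma 2 bounds the contribution of $bp$ by $C(d\eta\epsilon\nu+d\delta)$. The contribution of $r$ is at most $Cd^2\delta$. This proves (6). ∎

### A.3 Theorem 3, Theorem 6(a) and Corollary 1

If densities $q,q'$ are $(\epsilon,\delta)$-close, then
$$\int\min(q,q')\ge(1-\delta)e^{-\epsilon}.\tag{8}$$
Indeed, with $H=\{q>q'\}$, we have $1-\delta\le\int_{H^c}q+e^\epsilon\int_Hq'$.

**Lemma 3.** *Let $s,t\in\{\pm1\}^n$ be independent and uniform. Suppose $x_i=x_0+s_iu+t_iv$ lies in $\mathbb B$ for all signs. For any reals $A,B$ and any function $\psi$, every estimator of*
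$$\psi(t)+\frac1n\sum_i(A+Bt_i)s_i$$
*from an $(\epsilon,\delta)$-private release has mean squared error at least $B^2(1-\delta)e^{-\epsilon}/n$.*

*Proof.* Reveal $t$ and $O=(W,(Z_i+s_iu)_i)$, which together determine the release. The vector $t$ is independent of $(s,O)$. With $\Gamma=\operatorname{Cov}(s\mid O)$, the error is at least
$$n^{-2}\,\mathbb E\,(A\mathbf 1+Bt)^\top\Gamma(A\mathbf 1+Bt)\ge n^{-2}B^2\,\mathbb E\operatorname{tr}\Gamma .$$
The densities $q_\pm$ of $O$ given $s_i=\pm1$, with respect to a common dominating measure, are $(\epsilon,\delta)$-close. Also
$$\mathbb E\,\Gamma_{ii}=\int\frac{2q_+q_-}{q_++q_-}\ge\int\min(q_+,q_-).$$
Now apply (8). ∎

**Proof of Theorem 6(a).** Let $\omega(f)$ be the maximum of $|f(x_0+v)-2f(x_0)+f(x_0-v)|$ over $x_0\pm v\in\mathbb B$. Brudnyi and Kalton [3] proved that continuous functions on Euclidean balls satisfy
$$\operatorname{dist}(f)\le C\,\omega(f),\tag{9}$$
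with $C$ independent of the dimension.

Take maximizing $x_0,v$ and set $x_i=x_0+(s_i+t_i)v/2$. Then $f(x_i)=\text{const}+A(s_i+t_i)+Bs_it_i$ with $|B|=\omega(f)/4$. Lemma 3 and (9) give the claim. ∎

**Proof of Theorem 3.**

*Upper bound.* For any $a$ and $g$, we have $\|a_1\|\le\operatorname{osc}(f)/2+\|f-a-g\|_\infty+\|g\|_F$. Insert this in Theorem 1, use $\epsilon n\ge1$, and take the infimum.

*The oscillation term.* Fix any private scheme and estimator $T$, with worst-case root mean squared error $R$. Move $k=\lceil1/\epsilon\rceil\le n$ records from a minimizer of $f$ to a maximizer. By group privacy, the two releases are $(2,1/2)$-close. The two averages differ by $k\operatorname{osc}(f)/n$, so (8) gives
$$R\ge c\operatorname{osc}(f)/(\epsilon n).\tag{10}$$

*A hard pair.* Let $\eta=c_1/(d\epsilon\sqrt n)$, where $c_1\le1$ is a small absolute constant. The functional $K(\cdot,\eta)$ is a seminorm on $C(\mathbb B)$, bounded by the uniform norm. By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ with
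$$\int f\,d\mu=K(f,\eta),\qquad\Big|\int u\,d\mu\Big|\le K(u,\eta)\quad\text{for all }u\in C(\mathbb B).$$
So $\mu$ has norm at most 1, annihilates affine functions, and satisfies $|\hat\mu|\le\eta$. Its positive and negative parts have a common mass $M\le1/2$. Hence
$$P=\mu_++(1-M)\gamma,\qquad Q=\mu_-+(1-M)\gamma$$
satisfy the hypotheses of Theorem 2.

*Removing the affine part.* Let $a=a_0+\langle a_1,\cdot\rangle$ be a best affine approximation of $f$. Then $\|a_1\|\le\operatorname{osc}(f)$. Append $S=\sum_i\langle a_1,Z_i\rangle+\mathrm{Lap}(2\|a_1\|/\epsilon)$ to $W$. As in (3), the enlarged scheme is $(2\epsilon,\delta)$-private. By Theorem 2, its releases under $P^n$ and $Q^n$ have $\mathrm{TV}\le1/2$ when $c_0$ and $c_1$ are small.

The statistic $T-\frac1n\sum_ia(\tilde x_i)+S/n$ estimates $\int(f-a)\,dP$ under $P^n$, and $\int(f-a)\,dQ$ under $Q^n$. In both cases its root mean squared error is at most
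$$R'=R+\frac{3\operatorname{osc}(f)}{\epsilon n}+\frac{\operatorname{dist}(f)}{\sqrt n}\le CR,$$
by (10) and Theorem 6(a). The two targets differ by $K(f,\eta)$. If $K(f,\eta)>8R'$, thresholding at their midpoint and applying Chebyshev's inequality would give $\mathrm{TV}\ge7/8$. Therefore
$$K\Big(f,\frac1{\epsilon\sqrt n}\Big)\le\frac d{c_1}K(f,\eta)\le CdR .$$
Together with (10), this proves (1).

*Lower dimensions.* If $f$ factors through the projection onto a $k$-dimensional subspace, restrict the records to that subspace and apply (1) there. Approximations on the subspace extend to $\mathbb B$ by composing with the projection, so $c/d$ becomes $c/k$.

For (2), restrict the records to the segment attaining $\omega(f)$, and let $f_1(t)=f(x_0+tv)$ on $[-1,1]$. For any $a$ and $g$, we have $\omega(f)\le4\|f_1-a-g\|_\infty+4\|g\|_F$. So $K(f_1,\eta')\ge\eta'\omega(f)/4$ for all $\eta'\le1$. Now apply (1) in dimension one, and then (9) and (10). ∎

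**Proof of Corollary 1.** Let $U_r$ be the uniform distribution on the sphere of radius $r$. For $0<s\le1/(4d)$, put
$$\mu=\sum_{j=0}^d(-1)^j\binom dj\,U_{1/2+(1-j)s}.$$
This measure has norm $2^d$, annihilates affine functions, and satisfies $\int f\,d\mu=s$.

We have $\hat U_r(\xi)=J(r\|\xi\|)$, where $J$ and each of its derivatives are $O((1+t)^{-(d-1)/2})$ by the standard asymptotics of Bessel functions. Since $\hat\mu$ is a $d$-th difference in $r\in[1/4,3/4]$,
$$|\hat\mu(\xi)|\le C_d\min\{1,(s\|\xi\|)^d\}\,(1+\|\xi\|)^{-(d-1)/2}\le C_d\,s^{(d-1)/2}.$$
So $s\le2^d\|f-a-g\|_\infty+C_d\,s^{(d-1)/2}\|g\|_F$ for all $a$ and $g$. For $\eta\le1$, the choice $s=\eta^{2/(d-1)}/(4d)$ gives $K(f,\eta)\ge c_d\,\eta^{2/(d-1)}$. Apply (1). ∎

### A.4 Theorem 4 and Theorem 6(b)

In this part, constants may depend on $\ell$ and $\Delta$. Let $\tau$ solve $\ell'(\tau/2)/4+\Delta\tau=0$, and put
$$A=\frac{\ell'(\tau/2)+\ell'(0)}2,\qquad B=\frac{\ell'(\tau/2)-\ell'(0)}2 .$$
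Since $\ell'(0)\ne0$, we have $\tau\ne0$. Strict convexity then gives $B\ne0$.

Let $d'=d-1$ and $0<\kappa\le1/2$. We use records
$$x_i=\Big(\frac{1+t_i}4,\ u_i\Big),\qquad t_i\in\{\pm1\},\quad u_i\in\mathbb R^{d'},\quad\|u_i\|\le\kappa .$$
Define
$$\bar t=\frac1n\sum_it_i,\qquad G=\frac1n\sum_i(A+Bt_i)u_i,\qquad U=\frac1n\Big\|\sum_{t_i=1}u_i\Big\|+\frac1n\Big\|\sum_{t_i=-1}u_i\Big\|.$$

**Lemma 4.** *The minimizer $\theta^*=(\theta_1,\theta_\perp)$ satisfies $\|\Delta\theta_\perp+G\|\le C(|\bar t|+\kappa)\,U$.*

*Proof.* All arguments of $\ell'$ below lie in a fixed compact interval, where $\ell'$ is bounded and Lipschitz.

We have $\nabla L(\tau,0)=(\bar t\,\ell'(\tau/2)/4,\ G)$. Strong convexity gives $|\theta_1-\tau|\le C(|\bar t|+U)$. Strong convexity in the last $d'$ coordinates gives $\|\theta_\perp\|\le\|\nabla_\perp L(\theta_1,0)\|/\Delta\le CU$. Stationarity reads
$$-\Delta\theta_\perp=\frac1n\sum_i\ell'\Big(\theta_1\frac{1+t_i}4+\langle\theta_\perp,u_i\rangle\Big)u_i .$$
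Deleting $\langle\theta_\perp,u_i\rangle$ changes the right side by at most $C\kappa^2U$. Replacing $\theta_1$ by $\tau$ then changes it by at most $C|\theta_1-\tau|U$, and the result is $G$. Finally, $U\le\kappa$. ∎

Fix a private scheme and a learner with worst-case expected excess risk $\mathcal E_0$. Put $\hat G=-\Delta\hat\theta_\perp$, and let $t$ be uniform. Suppose the $u_i$ are random with $\mathbb E[U^2\mid t]\le U_0^2$ for all $t$. Strong convexity and Lemma 4 give
$$\big(\mathbb E\|\hat G-G\|^2\big)^{1/2}\le\sqrt{2\Delta\mathcal E_0}+C(n^{-1/2}+\kappa)\,U_0.\tag{11}$$

**Proof of Theorem 6(b).** Let $u_i=\kappa s_i e$, with independent uniform signs $s_i$ and a fixed unit vector $e$. Then $U_0=\kappa\sqrt{2/n}$ is admissible. By Lemma 3, the left side of (11) is at least $|B|\kappa e^{-\epsilon/2}/\sqrt{2n}$. Take $\kappa=ce^{-\epsilon/2}$ and $n\ge Ce^\epsilon$, so that the last term of (11) is at most half of this. We obtain $\mathcal E_0\ge c\,e^{-2\epsilon}/n$. ∎

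**Proof of Theorem 4.** For a small absolute constant $c_1$, let
$$\rho=\min\Big\{\frac12,\ \frac{c_1\sqrt{d'}}{\epsilon\sqrt n}\Big\},\qquad\alpha=\frac{\kappa\rho}{\sqrt{d'}} .$$
Draw $w$ uniformly from $\{\pm\alpha\}^{d'}$. Set $u_i=t_iw+\kappa V_i/2$, where the $V_i$ are independent with density $\gamma$ in dimension $d'$.

*Step 1: $w$ is hard to estimate.* The constants in this step are absolute. Reveal $t$, and move the first coordinate of each $Z_i$ into $W$. What remains is a private scheme $(W,Z')$ in dimension $d'$. Let $q$ be the density of $(Z_i'+\kappa V_i/2)_i$. Given $t$ and $w$, the observation has density $q$ shifted by $(t_iw)_i$.

Let $q_{i,v}$ be the density of $(Z_j'+\kappa V_j/2)_j$ given $V_i=v$. For fixed $i$, these densities are pairwise $(\epsilon,\delta)$-close, so each is close to their mixture $q$. Integration by parts gives $\nabla_iq=\frac2\kappa\mathbb E[q_{i,V}\sigma(V)]$. By Lemma 1,
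$$\partial_{ij}q=b_{ij}q+r_{ij},\qquad\sum_jb_{ij}^2\le\frac{Cd'\epsilon^2}{\kappa^2},\qquad\int|r_{ij}|\le\frac{C\sqrt{d'}\,\delta}\kappa .$$
If two values of $w$ differ only in coordinate $j$, the TV distance between the observations is at most
$$\tau_j:=\alpha\,\mathbb E_t\int\Big|\sum_it_i\,\partial_{ij}q\Big|\le\alpha\Big(\int\sum_ib_{ij}^2\,q\Big)^{1/2}+Cn\delta .$$
Averaging over $j$ and using concavity of the square root,
$$\frac1{d'}\sum_j\tau_j\le\frac{C\alpha\epsilon\sqrt n}\kappa+Cn\delta\le C(c_1+c_0)\le\frac12 .$$
Any estimator $\hat w$ has the wrong sign in coordinate $j$ with probability at least $(1-\tau_j)/2$. Summing over $j$, as in Assouad's lemma,
$$\mathbb E\|\hat w-w\|^2\ge\alpha^2d'/4=\kappa^2\rho^2/4.\tag{12}$$

*Step 2: the learner estimates $w$.* We have
$$G=Bw+A\bar t\,w+\frac\kappa{2n}\sum_i(A+Bt_i)V_i ,$$
so $\mathbb E\|G-Bw\|^2\le C/n$. Also, $U_0=\kappa(\rho+n^{-1/2})$ is admissible. Apply (12) to $\hat w=\hat G/B$ and use (11):
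$$\frac{|B|\kappa\rho}2\le\sqrt{2\Delta\mathcal E_0}+C\kappa^2\rho+\frac C{\sqrt n}.$$
Fix $\kappa$ so small that $C\kappa\le|B|/4$. Then $\rho\le C(\sqrt{\mathcal E_0}+n^{-1/2})$. For $n\ge n_0$, Theorem 6(b) gives $n^{-1/2}\le C\sqrt{\mathcal E_0}$. Hence $\mathcal E_0\ge c\rho^2$, as claimed. ∎

### A.5 Theorem 5

In both parts we build an estimate $\hat L$ of $L$ and minimize it over $\Theta$. Let $\Xi=\sup_\Theta\|\nabla(\hat L-L)\|$. Then
$$\frac\Delta2\|\hat\theta-\theta^*\|^2\le L(\hat\theta)-L(\theta^*)\le\Xi\,\|\hat\theta-\theta^*\|,$$
so the excess risk is at most $2\Xi^2/\Delta$. Each $Z_i$ will be drawn independently from some $p_\xi$, with $\xi$ public and independent of the data. Privacy therefore follows as in A.1.

**(a)** Constants here depend on $\ell$, $\Delta$ and $d$. Let $\chi$ be smooth, equal to 1 on $\mathbb B$, and supported in $(-2,2)^d$. On this cube, expand
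$$\chi(x)\,\ell(\langle\theta,x\rangle)=\sum_{k\in\mathbb Z^d}c_k(\theta)\,e^{i\langle\xi_k,x\rangle},\qquad\xi_k=\pi k/2 .$$
By smoothness, $\lambda_k=\sup_\Theta\|\nabla c_k\|$ decays faster than any power of $\|k\|$.

For each record $j$, draw $k_j$ with probabilities $\pi_k\propto(1+\|k\|)^{-d-1}$, and draw $Z_j\sim p_{\xi_{k_j}}$. By (4),
$$\hat e_k=\frac1n\sum_j\frac{1\{k_j=k\}\,e^{i\langle\xi_k,\tilde x_j\rangle}}{\pi_k\,m(\xi_k)}$$
is unbiased for $\frac1n\sum_je^{i\langle\xi_k,x_j\rangle}$, with variance at most $C/(\pi_kn\epsilon^2)$. Let $\hat L(\theta)=\operatorname{Re}\sum_kc_k(\theta)\hat e_k+\Delta\|\theta\|^2/2$. Minkowski's inequality gives
$$(\mathbb E\,\Xi^2)^{1/2}\le\frac C{\epsilon\sqrt n}\sum_k\lambda_k\pi_k^{-1/2}\le\frac C{\epsilon\sqrt n}.$$

**(b)** Here $L$ depends on the data only through $\bar x=\frac1n\sum_ix_i$ and $M=\frac1n\sum_ix_ix_i^\top$. Let $r=n\epsilon^2/d\ge2$ and $J=\sqrt{2\log r}\ge1$.

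Fix smooth 4-periodic functions $\psi_1,\psi_2$ that equal $t$ and $t^2/2$ on $[-1,1]$. Put $\psi(t)=J\psi_1(t/J)+J^2\psi_2(t/J)$. Then $\psi(t)=t+t^2/2$ on $[-J,J]$, and
$$|\psi'|\le CJ,\qquad|\psi''|\le C,\qquad\|\psi\|_F\le CJ^2 .$$

Draw public independent vectors $\zeta_i\sim\mathcal N(0,I)$. Perturb record $i$ as in step 1 of Algorithm 1, with the cosine sum $x\mapsto\psi(\langle\zeta_i,x\rangle)$. This yields $T_i$ with $\mathbb E[T_i\mid\zeta_i]=\psi(\langle\zeta_i,x_i\rangle)$ and $|T_i|\le CJ^2/\epsilon$. Define
$$\hat x=\frac1n\sum_iT_i\zeta_i,\qquad\hat M=\frac1n\sum_iT_i(\zeta_i\zeta_i^\top-I).$$
By Gaussian integration by parts, the summands have means $x_i\,\mathbb E\psi'(\langle\zeta_i,x_i\rangle)$ and $x_ix_i^\top\,\mathbb E\psi''(\langle\zeta_i,x_i\rangle)$. Both expectations are $1+O(Je^{-J^2/2})$, so both biases are $O(J/r)$.

The total variance of $\hat x$ is at most $CJ^4/r$. For a fixed unit vector $e$, the variables $T_i(\langle\zeta_i,e\rangle^2-1)$ are independent with sub-exponential norm at most $CJ^2/\epsilon$. Apply Bernstein's tail bound and a union bound over a $1/4$-net of the sphere with at most $9^d$ points. Since $d\le n$, this gives
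$$\mathbb E\|\hat M-\mathbb E\hat M\|_{\rm op}^2\le\frac{CJ^4}{\epsilon^2}\Big(\frac dn+\frac{d^2}{n^2}\Big)\le\frac{CJ^4}r .$$
Substituting $\hat x$ and $\hat M$ into $L$ gives $\mathbb E\,\Xi^2\le C_\Delta J^4/r$, which is the stated bound. ∎
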